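\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\IN}{\mathbb{N}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Exact Delay and Connectivity Criteria for Asymptotic Consensus\\ in the Decentralized Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charron-Bost proved that, with bounded delays, the agreement algorithm achieves asymptotic consensus when the communication graphs are completely reducible and keep connecting the agents, however slowly. We determine the exact trade-off between this slowness and a growing bound on the delays. Consider $N$ agents with self-weights at least $\gamma$ and all positive weights bounded below. Let the delay bound be nondecreasing and grow by at most one per round. Divide time into epochs of arbitrary lengths $\ell_k$, and let $\Delta_k$ be the delay bound at the start of epoch $k$. Consensus holds in all executions in which, from some time on, the graphs are completely reducible and every epoch is strongly connected, if and only if
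\[
\sum_k \min\Big\{\gamma^{\lfloor N/2\rfloor\Delta_k},\ \frac{\ell_k}{\Delta_k}\,\gamma^{N\Delta_k/2}\Big\}=\infty .
\]
For epochs of equal length and a large constant delay bound, we find the worst-case convergence time up to a factor that depends only on $N$ and the weight bounds. Its exponent is at most half of that in Charron-Bost's estimate.
\end{abstract}

\section{Asymptotic consensus with growing delays}

In the agreement algorithm, each agent of a network holds a real number and repeatedly replaces it by a weighted average of its own number and of those it receives. The agents achieve \emph{asymptotic consensus} if all these numbers converge to one limit. The procedure is a basic component of clock synchronization, sensor fusion and models of flocking.

A network can hinder the agents in two ways: it can keep them disconnected for long periods, and it can deliver outdated values. In the \emph{decentralized model} of Charron-Bost~\cite{CB13}, every link of a communication graph lies on a cycle. Her convergence theorem for this model says that disconnections of any finite duration are then harmless, provided that the delays are bounded.

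In this article we replace the boundedness of the delays by a necessary and sufficient condition on their growth. The periods of disconnection remain arbitrary, and their lengths enter the condition in a way that depends on the parity of the number of agents.

\subsection{The agreement algorithm with a time-varying delay bound}

The agents form the set $[N]=\{1,\dots,N\}$, with $N\geq2$, and we write $m=\lfloor N/2\rfloor$. In round $t\in\IN$, agent $i$ computes
\begin{equation}\label{eq:alg}
x_i(t+1)=\sum_{j=1}^N A_{ij}(t)\,x_j(\tau_{ij}(t)).
\end{equation}
The \emph{communication graph} $G(t)$ has the edge $(i,j)$ when $A_{ij}(t)>0$, and we then say that $i$ \emph{reads} $j$. An \emph{execution} is a choice of the initial values, the matrices $A(t)$ and the times $\tau_{ij}(t)$.

We fix $\gamma\in(0,1)$ and $\alpha\in(0,1-\gamma]$, and assume the following for all $t$.
\begin{description}
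\item[A1:] The matrix $A(t)$ is stochastic.
\item[A2:] Its diagonal entries are at least $\gamma$.
\item[A3:] Its positive off-diagonal entries are at least $\alpha$.
\end{description}
We also fix a \emph{delay bound}: a function $\Delta$ from $\IN$ to the positive integers such that
\begin{equation}\label{eq:lip}
\Delta(t)\leq\Delta(t+1)\leq\Delta(t)+1 .
\end{equation}
The assumptions on delays are, for all $i$, $j$ and $t$:
\begin{description}
\item[B1:] $0\leq\tau_{ij}(t)\leq t$.
\item[B2:] $\tau_{ii}(t)=t$.
\item[B3:] $\tau_{ij}(t)\geq t-\Delta(t)+1$.
\end{description}
The second inequality in~(\ref{eq:lip}) says that a value which has become too old to be read stays so. The setting of~\cite{CB13} is the case where $\gamma=\alpha$ and $\Delta$ is constant.

\subsection{The decentralized model}

Fix integers $0=t_0<t_1<\cdots$. The rounds $t_k,\dots,t_{k+1}-1$ form \emph{epoch} $k$. We put
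\[
\ell_k=t_{k+1}-t_k,\qquad \Delta_k=\Delta(t_k).
\]
Nothing is assumed about the lengths $\ell_k$. A directed graph is \emph{completely reducible} if each of its connected components is strongly connected. The \emph{decentralized model} consists of the executions that satisfy A, B and the two conditions below.
\begin{description}
\item[D1:] For all large $k$, the union of the graphs of epoch $k$ is strongly connected.
\item[D2:] For some integer $\Phi\geq1$ and all large $t$, the union of $G(t),\dots,G(t+\Phi-1)$ is completely reducible.
\end{description}
A sequence of graphs satisfies condition D1 of~\cite{CB13} exactly when it satisfies ours for some choice of epochs. Our D2 is the condition called $\Diamond$D2 there, because in the presence of self-loops a union of graphs and their product have the same transitive closure.

For positive integers $\ell$ and $d$, let
\[
w(\ell,d)=\min\Big\{\gamma^{md},\ \frac{\ell}{d}\,\gamma^{Nd/2}\Big\},\qquad w_k=w(\ell_k,\Delta_k).
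\]

\begin{theorem}\label{thm:main}
Fix any sequence of epochs and any delay bound satisfying~(\ref{eq:lip}). Every execution in the decentralized model achieves asymptotic consensus if and only if $\sum_k w_k=\infty$. The same equivalence holds when D2 is required with $\Phi=1$.
\end{theorem}

If $\Delta$ is bounded, the $w_k$ are bounded away from zero, and we recover Theorems~2 and~4 of~\cite{CB13}. The two terms of $w_k$ correspond to two ways of preserving disagreement during an epoch. The network can connect the agents briefly and then fall silent, which reduces the disagreement by about $\gamma^{m\Delta_k}$. Or it can keep old values circulating, which reduces it by about $\gamma^{N\Delta_k/2}$ every $\Delta_k$ rounds. For odd $N$, the second way remains the cheaper one until the epochs are exponentially longer than the delays.

The same quantities govern the speed of convergence when the delays are bounded.

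\begin{theorem}\label{thm:time}
Let $\Delta(t)=d$ and $\ell_k=\ell$ for all $t$ and $k$. Consider the executions with initial values in $[0,1]$ that satisfy A and B, in which every graph is completely reducible and every epoch has a strongly connected union. Let $T$ be the least time such that, in each of them, the values $x_i(t)$ with $i\in[N]$ and $t\geq T$ lie in one interval of length $1/2$. Put
\[
\Theta=\max\{\ell\,\gamma^{-md},\ d\,\gamma^{-Nd/2}\}.
\]
There are positive constants $C_1,C_2,d_0$, depending only on $N,\alpha,\gamma$, such that $T\leq C_1\Theta$ for all $\ell$ and $d$, and $T\geq C_2\Theta$ for all $\ell$ and all $d\geq d_0$.
\end{theorem}

For comparison, the contraction factor $1-N\alpha^{Nd}$ of~\cite{CB13} leads to a bound of order $(\ell+d)\,\alpha^{-Nd}$ when $\gamma=\alpha$.

\subsection{Criteria for two neighboring models}

When the epochs are at least as long as the delays, our method also applies to the hybrid model of~\cite[Theorem~5]{CB13}. A graph is \emph{$j$-oriented} if every node has a path to $j$.
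\begin{description}
\item[D*:] There is an agent $j$ with the following properties. For all large $k$, the union of the graphs of epoch $k$ is $j$-oriented. For all large $t$, the connected component of $j$ in $G(t)$ is $j$-oriented and the other components are strongly connected.
\end{description}

\begin{theorem}\label{thm:hybrid}
Assume~(\ref{eq:lip}) and $\ell_k\geq\Delta_k$ for all large $k$. Every execution satisfying A, B and D* achieves asymptotic consensus if and only if $\sum_k\gamma^{(N-1)\Delta_k}=\infty$.
\end{theorem}

In the other direction, one may strengthen D2 by asking that the graphs be \emph{bidirectional}: $i$ reads $j$ exactly when $j$ reads $i$. Under the hypotheses below, this gains nothing.

\begin{theorem}\label{thm:bidir}
Assume~(\ref{eq:lip}) and $\ell_k\geq\Delta_k$ for all large $k$. Let $N$ be even and $\alpha\leq2(1-\gamma)/N$. Every execution with bidirectional graphs satisfying A, B and D1 achieves asymptotic consensus if and only if $\sum_k\gamma^{N\Delta_k/2}=\infty$.
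\end{theorem}

\subsection{Related work}

Consensus with no bound on the periods of disconnection was established for bidirectional graphs by Moreau~\cite{Mor05}, and with bounded delays by Blondel et al.~\cite{BHOT05}. Completely reducible graphs were treated without delays by Hendrickx and Tsitsiklis~\cite{HT13} and by Touri and Nedi\'c~\cite{TN14}, and with bounded delays in~\cite{CB13}. Later work relaxes the reciprocity condition or the lower bound on the weights, with bounded delays~\cite{PCC20,PC20} or with none~\cite{PFT22}. Those extensions go in a different direction from ours, and we do not recover them.

It is classical that unbounded delays can prevent convergence: two agents may exchange their values forever by reading old copies~\cite[Chapter~7]{BT89}. For graphs without reciprocity, Lorenz~\cite{Lor11} and Olshevsky, Paschalidis and Spiridonoff~\cite{OPS18} give sufficient conditions that let the intercommunication intervals grow slowly. For the coordinated model of~\cite{CB13}, which we do not study here, Charron-Bost, F\"ugger and Nowak~\cite{CFN15} bound the convergence time by a quantity exponential in $N\Delta$. We know of no published necessary and sufficient condition on the growth of delays in the decentralized model, and of no matching bounds on its convergence time with delays.

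Several of our ingredients come from this literature. Lemma~\ref{lem:spread} restates the argument of~\cite{CB13} on entering and leaving edges. Without delays, the exponent $\lfloor N/2\rfloor$ occurs in a lower bound of Chazelle for bidirectional systems~\cite{Cha11}. Our constructions combine the exchange of~\cite{BT89} with the rotation of roles in the two-star example of Olshevsky and Tsitsiklis~\cite{OT13}. The new ingredients are the balance lemma (Lemma~\ref{lem:balance}), the superposition argument of Proposition~\ref{pro:contract}, and the ring with pauses of Section~\ref{sec:lower}.

\section{Two tools for delayed dynamics}

\subsection{The range of the readable values}

Set $x(s)=x(0)$ for $s<0$, and let $W(t)=\{t-\Delta(t)+1,\dots,t\}$. Let $\rho(t)$ be the length of the smallest interval containing all $x_i(s)$ with $(i,s)\in[N]\times W(t)$. By~(\ref{eq:lip}), $W(t+1)\subseteq W(t)\cup\{t+1\}$, so these intervals are nested. Hence $\rho$ is nonincreasing, and $\rho(t)\to0$ implies asymptotic consensus.

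Given the matrices and the delays, a \emph{trajectory from $t$} is a family $y_i(s)$ that takes arbitrary values on $[N]\times W(t)$ and obeys~(\ref{eq:alg}) in the rounds $s\geq t$. It is also a trajectory from any later time. The trajectories from $t$ form a vector space that contains the constants, and a constant upper or lower bound that holds on $[N]\times W(t)$ holds forever after. By A2 and B2, a nonnegative trajectory from $t$ satisfies
\begin{equation}\label{eq:self}
y_i(s+1)\geq\gamma\,y_i(s)\qquad(s\geq t).
\end{equation}

\subsection{A balance lemma}

We shall call a value low or high according to the half of the range in which it lies. At any one time, at least half of the agents are on the same side. With delays, however, we need control over $d$ consecutive times, during which agents may change sides. The next lemma shows that what these changes cost one side, they give to the other.

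\begin{lemma}\label{lem:balance}
Let $d\geq1$, and color each pair $(i,s)$, with $i\in[N]$ and $s\geq t$, either low or high. There are a color, a set $P\subseteq[N]$, a time $t'\in[t+d-1,t+2d-2]$ and an integer $e\geq0$ such that:
\begin{enumerate}
\item $e+(N-|P|)\,d\leq Nd/2$, and in particular $N-|P|\leq m$;
\item for every $i\in P$ and $s\in[t'-d+1,t']$, some pair $(i,s')$ with $\max(t,s-e)\leq s'\leq s$ has this color.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ and $H$ be the sets of agents that are low and high at time $t$, and let $J=[t,t+d-1]$. Let $a$ be the largest number of consecutive times in $J$ at which one and the same agent of $L$ is high. Let $b$ be the corresponding number for an agent of $H$ being low. Each is $0$ if there is no such agent.

We first satisfy (2) for the color low. If $b=0$, take $P=L$, $t'=t+d-1$ and $e=a$. If $b\geq1$, choose $j\in H$ that is low on $[\sigma,\sigma+b-1]\subseteq J$, and take
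\[
P=L\cup\{j\},\qquad t'=\sigma+d-1,\qquad e=a+d-b .
\]
At any time in $J$, an agent of $L$ was last low at most $a$ steps earlier, and not before $t$. Since $t'$ exceeds the end of $J$ by $\sigma-t\leq d-b$, property (2) holds for the agents of $L$. At any time in $[\sigma,t']$, agent $j$ was last low at most $d-b$ steps earlier, so (2) holds for $j$ too.

In both cases, $e+(N-|P|)d=|H|d+a-b$. The same construction for the color high gives the value $|L|d+b-a$. These two numbers add up to $Nd$, so one of them is at most $Nd/2$.
\end{proof}

\section{Convergence in the decentralized model}\label{sec:upper}

We first work in a period with a constant delay bound. Let $b_0<b_1<\dots<b_M$ be starting times of epochs such that $\Delta=d$ on $[b_0,b_M]$ and $b_{q+1}-b_q\geq2d$ for each $q$. Suppose that D1 and D2 are in force from time $b_0$ on. We call the intervals $[b_q,b_{q+1})$ \emph{blocks}, and we set $\kappa=\alpha\gamma^{\Phi-1}$.

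\subsection{Propagation of a lower bound}

An edge $(i,j)$ \emph{enters} a set $P$ if $i\notin P$ and $j\in P$. It \emph{leaves} $P$ if $i\in P$ and $j\notin P$.

\begin{lemma}\label{lem:spread}
Let $b_0\leq t\leq b_q$ and $q+2N-2\leq M$. Let $y$ be a nonnegative trajectory from $t$ with $y\geq g\geq0$ on $P\times W(t)$, where $P\neq\emptyset$. Then
\[
y\geq g\,(\kappa\gamma^d)^{N-|P|}\quad\text{on }[N]\times W(b_{q+2N-2}).
\]
\end{lemma}

\begin{proof}
If $P=[N]$, the lower bound $g$ persists. Otherwise, let $u\geq t$ be the first round in which some edge $(i,j)$ enters $P$. By D1, $u<b_{q+1}$.

If an edge leaves $P$ in a round $s\geq t$, then by D2 an edge enters $P$ in one of the rounds $s,\dots,s+\Phi-1$, so $s\geq u-\Phi+1$. In the earlier rounds from $t$ on, the agents of $P$ read only each other. Thus $y\geq g$ on $P$ up to time $\max(t,u-\Phi+1)$, and~(\ref{eq:self}) gives $y\geq\gamma^{\Phi-1}g$ on $P\times[t-d+1,u]$.

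It follows that $y_i(u+1)\geq\kappa g$. By~(\ref{eq:self}) again, $y\geq\kappa\gamma^dg$ on $(P\cup\{i\})\times W(u+d)$. Moreover $u+d\leq b_{q+2}$. We perform this step $N-|P|\leq N-1$ times.
\end{proof}

\subsection{Superposition over a block}

Lemmas~\ref{lem:balance} and~\ref{lem:spread} together reduce the range by a fraction of order $\gamma^{Nd/2}$. The reduction appears only after several blocks have connected the agents, so it cannot be iterated inside one long block. We show that the contributions of the different parts of a block nevertheless add up, until they reach the order $\gamma^{md}$.

\begin{proposition}\label{pro:contract}
Let $c=\kappa^m/32$. If $q+2N-1\leq M$, then
\[
\rho(b_{q+2N-1})\leq\big(1-c\,w(b_{q+1}-b_q,d)\big)\,\rho(b_q).
\]
\end{proposition}

\begin{proof}
We may assume $\rho(b_q)>0$ and, after an affine change of the values, that the smallest interval containing $x$ on $[N]\times W(b_q)$ is $[0,1]$. Color $(i,s)$ low if $x_i(s)\leq1/2$, and high otherwise.

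Let $\ell=b_{q+1}-b_q$. The block contains $\lfloor\ell/(2d)\rfloor\geq\ell/(4d)$ disjoint intervals of $2d$ times. Apply Lemma~\ref{lem:balance} at the start of each. Some $R\geq\ell/(8d)$ of them yield the same color, which we call \emph{good}. Denote these intervals by $J_1,\dots,J_R$ in chronological order, and their data by $(P_r,t'_r,e_r)$. Note that $W(t'_r)\subseteq J_r$. Put $y=1-x$ if the good color is low, and $y=x$ otherwise. Then $y$ is a trajectory from $b_q$ with values in $[0,1]$, and $y\geq1/2$ at the good pairs.

Define
\[
\lambda=\min\Big\{1,\Big(\sum_{r=1}^R\gamma^{e_r}\Big)^{-1}\Big\},\qquad g_r=\frac{\lambda\gamma^{e_r}}4,
\]
so that $\sum_rg_r\leq1/4$. Let $z^r$ be the trajectory from $t'_r$ that equals $g_r$ on $P_r\times W(t'_r)$ and $0$ on the rest of $[N]\times W(t'_r)$. Then $0\leq z^r\leq g_r$.

We claim that $y^r=y-z^1-\dots-z^r$ is a nonnegative trajectory from $t'_r$. This holds for $r=0$, with $t'_0=b_q$. Suppose it holds for $r-1$. The interval $J_r$ starts no earlier than $t'_{r-1}$, and at the good pairs with time in $J_r$ we have $y^{r-1}\geq1/2-1/4$. Lemma~\ref{lem:balance}(2) and inequality~(\ref{eq:self}), applied to $y^{r-1}$, give
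\[
y^{r-1}\geq\gamma^{e_r}/4\geq g_r\quad\text{on }P_r\times W(t'_r).
\]
So $y^r$ is nonnegative on $[N]\times W(t'_r)$, and therefore afterwards. This proves the claim.

Now apply Lemma~\ref{lem:spread} to each $z^r$, using $t'_r\leq b_{q+1}$ and $N-|P_r|\leq m$. On $[N]\times W(b_{q+2N-1})$ we obtain
\[
y\geq\sum_{r=1}^Rz^r\geq\kappa^m\sum_{r=1}^Rg_r\,\gamma^{(N-|P_r|)d}.
\]
If $\lambda=1$, each term of the last sum is at least $\gamma^{Nd/2}/4$ by Lemma~\ref{lem:balance}(1), so the sum is at least $\ell\gamma^{Nd/2}/(32d)$. If $\lambda<1$, then $\sum_rg_r=1/4$, so the sum is at least $\gamma^{md}/4$. In both cases $c\,w(\ell,d)\leq y\leq1$ on this set.
\end{proof}

\subsection{Summing over the epochs}\label{sec:sum}

We cut a run of consecutive epochs into blocks greedily, closing a block as soon as its length reaches $2d$. Suppose that $\Delta=d$ throughout the run. A block $B$ has $w(|B|,d)\geq\gamma^{Nd/2}$. Its epochs other than the last have total length less than $2d$, so their $w_k$ add up to at most $2\gamma^{Nd/2}$. Consequently
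\begin{equation}\label{eq:block}
\sum_{\text{epochs $k$ of }B}w_k\leq3\,w(|B|,d)\leq3\gamma^{md}.
\end{equation}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
If $\Delta$ is bounded, it is eventually equal to some $d$. From then on, and once D1 and D2 are in force, Proposition~\ref{pro:contract} multiplies $\rho$ by at most $1-c\gamma^{Nd/2}$ every $2N-1$ blocks. So $\rho(t)\to0$.

Suppose that $\Delta$ is unbounded. Each $K_d=\{k:\Delta_k=d\}$ is a finite set of consecutive indices. Let $S_d=\sum_{k\in K_d}w_k$. Take $d$ with $K_d\neq\emptyset$, large enough that D1 and D2 are in force. Discard the last epoch of $K_d$. The others form a run on which $\Delta=d$, right endpoint included. Cut it into blocks, leaving a remainder of length less than $2d$. The discarded epoch and the remainder contribute at most $3\gamma^{md}$ to $S_d$.

By~(\ref{eq:block}), the blocks that are followed by at least $2N-2$ other blocks of the run satisfy
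\[
\sum_Bw(|B|,d)\geq S_d/3-(2N-1)\gamma^{md}.
\]
Hence the blocks whose indices lie in some residue class modulo $2N-1$ contribute at least $S_d/(6N)-\gamma^{md}$. Applying Proposition~\ref{pro:contract} to these blocks shows that, over the run, $\rho$ is multiplied by at most
\[
\exp\big(-c\,(S_d/(6N)-\gamma^{md})\big).
\]
The runs for different $d$ are disjoint and $\rho$ is nonincreasing. As $\sum_dS_d=\infty$ and $\sum_d\gamma^{md}<\infty$, we conclude that $\rho(t)\to0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:time}]
Here $\Phi=1$, $b_0=0$, and all blocks have the same length $L<\ell+2d$. By Proposition~\ref{pro:contract},
\[
T\leq(2N-1)L\Big\lceil\frac1{c\,w(L,d)}\Big\rceil\leq\frac{4N}{c}\max\{L\gamma^{-md},d\gamma^{-Nd/2}\}\leq\frac{12N}{c}\,\Theta .\qedhere
\]
\end{proof}

\section{Executions that preserve disagreement}\label{sec:lower}

From now on, $C$ and the constants in $O(\cdot)$ depend only on $N$ and $\gamma$. The executions we construct have all their values in $[0,1]$.

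\subsection{Camps, ages and records}

Fix $h_*>N$ such that
\begin{equation}\label{eq:hstar}
2\gamma^{h-N-1}(Nh+2)^2\leq1\qquad\text{for all }h\geq h_* .
\end{equation}
We use the following bookkeeping. At each time, every agent belongs to the \emph{upper} or the \emph{lower camp} and has an \emph{age} in $\IN$. The \emph{error} of a value $x$ is $1-x$ for the upper camp and $x$ for the lower camp. Certain values $x_i(s)$ are designated as \emph{records} of a camp. A \emph{budget} $U$ starts at $0$. Initially, all records and all agents of positive age have error $0$.

Two operations are allowed between rounds. The current value of an agent of age $a$ may be made a record of its camp, which increases $U$ by $2\gamma^a$. The age of an agent may be reset to $0$, and the agent may then change camps.

In a round, each agent does one of three things.
\begin{itemize}
\item It \emph{rests}: it reads only itself and keeps its age.
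\item It makes an arbitrary update, and has age $0$ afterwards.
\item It \emph{advances}, from age $a$ to age $a+1$. It gives weight $\gamma$ to its own value. It gives the remaining weight to records of its camp, or to current values of members of its camp of age at least $a+h-N$. Here $h$ is some integer with $h\geq h_*$ and $a\leq Nh$.
\end{itemize}

\begin{lemma}\label{lem:camp}
Under these rules, every record has error at most the current budget $U$.
\end{lemma}

\begin{proof}
Let $\eta(a)=\big(2-\frac1{a+1}\big)\gamma^a$. We prove simultaneously that an agent of age $a$ has error at most $U+\eta(a)$. This is automatic at age $0$, since $\eta(0)=1$, and both statements hold initially. Resting preserves them. So does making a record, since $\eta(a)\leq2\gamma^a$. After advancing from age $a$, an agent has error at most
\[
U+\gamma\eta(a)+2\gamma^{a+h-N}\leq U+\gamma\eta(a)+\frac{\gamma^{a+1}}{(a+1)(a+2)}=U+\eta(a+1),
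\]
where the inequality follows from~(\ref{eq:hstar}).
\end{proof}

Thus, as long as $U\leq1/8$, the upper records are at least $7/8$ and the lower records are at most $1/8$.

\subsection{A ring with pauses}\label{sec:ring}

Number the agents modulo $N$. The execution consists of \emph{phases} $n=0,1,\dots$, where phase $n$ starts at time $s_n$ and lasts $h_n$ rounds. We require
\begin{equation}\label{eq:phases}
h_0\geq h_*,\qquad h_n\leq h_{n+1}\leq h_n+1,\qquad 2h_n\leq\Delta(s_n).
\end{equation}
Phases follow each other immediately, except that a \emph{pause} may precede a phase of even index $n>0$. At least $N$ phases separate any two pauses. All agents rest during the pauses and before $s_0$.

In phase $n$, agent $i$ has \emph{position} $p=(n-2i)\bmod2N$ and \emph{rank} $p\bmod N$. It is in the upper camp if $p<N$, and in the lower camp otherwise. Thus it stays $N$ phases in each camp, and agent $i-1$ is two phases ahead of it. At time $s_n$, for $n\geq1$, each agent of rank $0$ has its value recorded for the camp it is leaving, and joins the other camp with age $0$. Each camp receives a record at every second phase.

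\paragraph{Ordinary phases.}
In every round, agent $i$ advances by giving weight $\gamma$ to itself and weight $1-\gamma$ to a value of agent $i-1$. This value is
\begin{itemize}
\item the current one, if $i$ has rank at most $N-3$;
\item $x_{i-1}(s_n)$, if $i$ has rank $N-2$;
\item $x_{i-1}(s_{n-1})$, if $i$ has rank $N-1$.
\end{itemize}
In the first case, $i-1$ is in the camp of $i$. In the other two, the value is the record made when $i-1$ left that camp. The communication graph is the directed ring with self-loops. If no pause precedes phase $n$, the delays are at most $h_{n-1}+h_n-1$, so B3 holds by~(\ref{eq:phases}). If $N$ is even, rank $N-1$ occurs only in phases of odd index, so B3 also holds after a pause. For even $N$, all phases are ordinary.

\paragraph{Restarts.}
If $N$ is odd and a pause precedes phase $n$, the record needed at position $N-1$ may be too old to be read. We call such a phase a \emph{restart}, and modify it as follows. The agents at positions $2,4,\dots,N-1$ rest. The agent at position $0$ gives weight $\gamma$ to itself and weight $1-\gamma$ to the current value at position $N+1$, and keeps age $0$. The lower agents, whose ranks are $1,3,\dots,N-2$, advance as in an ordinary phase. The delays are less than $h_n$. Apart from self-loops, the graph is the cycle on the positions
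\[
N+1\to N+3\to\dots\to2N-2\to0\to N+1,
\]
which has length two when $N=3$. So it is completely reducible.

\paragraph{Initial state.}
At time $s_0$, an agent of rank $r\geq1$ has error $0$ and age $rh_0$, as if it had advanced through phases of negative index and length $h_0$. An agent of rank $0$ has age $0$, and its value is an initial record, of error $0$, of the opposite camp. For odd $N$ we make one exception. The agent at position $N+1$ has age $0$ and value $1$, as if it had missed phase $-1$. Its value at time $s_0$ is the initial upper record that position $N-1$ reads in phase $0$. Thus phase $0$ reads no value older than $s_0$.

\begin{lemma}\label{lem:ring}
This execution obeys the rules of Lemma~\ref{lem:camp}. At any time,
\begin{equation}\label{eq:budget}
U\leq C\Big(\gamma^{2mh_0}+\sum_n\gamma^{Nh_n}+\sum_{n\text{ a restart}}\gamma^{2mh_n}\Big),
\end{equation}
where the sums run over the phases started so far.
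\end{lemma}

\begin{proof}
During phase $n$, all ages are at most $Nh_n$, and each of the previous $N$ phases has length at least $h_n-N$. Suppose that $i$ has rank at most $N-3$ and advances. Agent $i-1$ joined the camp two phases before $i$, and advanced throughout at least one of these two phases. Since then the two agents have advanced in the same rounds. Their ages therefore differ by at least $h_n-N$, as the rules require with $h=h_n$.

At most two records are made at time $s_n$. An agent recorded then has spent the last $N$ phases in its camp. If it advanced in all of them, its age is at least $N(h_n-N)$. Otherwise $N=2m+1$, and it missed exactly one of them, which is a restart or phase $-1$. Its age is then at least $2m(h_n-N)$. Each restart affects at most $N$ records, phase $-1$ affects one, and $h_n$ is nondecreasing. This gives~(\ref{eq:budget}).
\end{proof}

\subsection{Fitting the phases to the epochs}

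Call epoch $k$ \emph{long} if $(\ell_k/\Delta_k)\gamma^{N\Delta_k/2}\geq2N\gamma^{m\Delta_k}$, and \emph{short} otherwise. A long epoch satisfies $\ell_k\geq2N\Delta_k$ and $w_k=\gamma^{m\Delta_k}$. A short one satisfies
\begin{equation}\label{eq:short}
(\ell_k/\Delta_k)\,\gamma^{N\Delta_k/2}\leq2Nw_k .
\end{equation}
Choose $K$ with $\Delta_K\geq2h_*$. Set $s_0=t_K$ and $h_0=\lfloor\Delta_K/2\rfloor$. If phase $n\geq1$ starts in epoch $k$, set
\[
h_n=\min\{h_{n-1}+1,\lfloor\Delta_k/2\rfloor\}.
\]
Then~(\ref{eq:phases}) holds. Call a phase starting in epoch $k$ \emph{full} if its length is $\lfloor\Delta_k/2\rfloor$.

Short epochs contain no pause. In a long epoch $k\geq K$, we run the first $N$ or $N+1$ phases that start in it, whichever makes the next index even, and then pause until time $t_{k+1}-\Delta_k$. There is room for this, since these phases end by time $t_k+(N+2)\Delta_k/2<t_{k+1}-\Delta_k$. The phase after the pause ends within the epoch. At most $N+4$ full phases start in a long epoch.

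Every epoch $k\geq K$ contains a round of an ordinary phase, so D1 holds. Every graph is completely reducible, so D2 holds with $\Phi=1$. Assumption A holds because the positive weights are $\gamma$, $1-\gamma$ and $1$.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Suppose that $\sum_kw_k<\infty$. Then $\Delta_k\to\infty$, so the construction applies for all large $K$. We bound the sums in~(\ref{eq:budget}).

The phases that are not full satisfy $h_n=h_{n-1}+1$. Their lengths are distinct and exceed $h_0$, so together they contribute $O(\gamma^{m\Delta_K})$. The full phases starting in a long epoch $k$ contribute $O(\gamma^{m\Delta_k})=O(w_k)$.

Next consider a maximal run of consecutive short epochs $k\geq K$ with a common value $\Delta_k=d$, and let $L$ be its length. At most $1+3L/d$ full phases start in it, and none is a restart. By~(\ref{eq:short}), they contribute
\[
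O(\gamma^{Nd/2})+O\Big(\sum_{k\text{ in the run}}w_k\Big).
\]
For each $d$, every such run but the first directly follows a long epoch $k\geq K$ with $w_k=\gamma^{md}\geq\gamma^{Nd/2}$. We charge the term $O(\gamma^{Nd/2})$ to that epoch. The corresponding terms of the first runs add up to $O(\gamma^{m\Delta_K})$. Altogether, at all times,
\[
U=O\Big(\gamma^{m\Delta_K}+\sum_{k\geq K}w_k\Big).
\]
For large $K$ this is at most $1/8$. By Lemma~\ref{lem:camp}, values at least $7/8$ and values at most $1/8$ then occur at arbitrarily late times, so there is no consensus.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:time}]
Let $d\geq2h_*$ and use the construction with $K=0$. Every phase is full, and the execution is one of those considered in the theorem. If the epochs are short, there is no restart, at most $1+3t/d$ phases start by time $t$, and $\Theta\leq2Nd\gamma^{-Nd/2}$. If they are long, at most $(N+4)(1+t/\ell)$ phases start by time $t$, and $\Theta=\ell\gamma^{-md}$. In both cases~(\ref{eq:budget}) bounds the budget at time $t$ by $O(\gamma^{md}+t/\Theta)$.

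Each camp receives a record in $[T,T+\ell+d]$. By the definition of $T$, these two records differ by at most $1/2$, so the budget at time $T+\ell+d$ exceeds $1/8$. Since $\ell+d\leq2\gamma^{md}\Theta$, we obtain $1/8<C(\gamma^{md}+T/\Theta)$. When $d$ is so large that $C\gamma^{md}\leq1/16$, this gives $T\geq\Theta/(16C)$.
\end{proof}

\section{Generalizations and remarks}

We now prove Theorems~\ref{thm:hybrid} and~\ref{thm:bidir}. For $N=2$, their series agree with $\sum_kw_k$ except for finitely many terms, and the execution of Section~\ref{sec:lower} is bidirectional and satisfies D*. So necessity only has to be proved for $N\geq3$.

\subsection{A steady coordinator}\label{sec:hybrid}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
\emph{Sufficiency.} Let $P$ be a proper subset of $[N]$ that contains $j$, and let D* be in force. Every epoch has an edge entering $P$. If an edge $(i,i')$ leaves $P$ in $G(t)$, then $G(t)$ has a path from $i'$ to $i$ or to $j$, and hence an edge entering $P$. These are the only facts about the graphs used in Lemma~\ref{lem:spread}. That lemma therefore holds, with $\Phi=1$, for sets containing $j$.

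Normalize and color at time $b_q$ as in Proposition~\ref{pro:contract}. To each color corresponds a trajectory $y\in\{x,1-x\}$ that is at least $1/2$ at the pairs of this color. If $j$ keeps one color on $[b_q,b_q+d-1]$, then $y\geq1/2$ on $\{j\}\times W(b_q+d-1)$ for that color. Otherwise, $j$ changes color between times $s-1$ and $s$, for some $s$ with $b_q<s<b_q+d$. Pick any $i\neq j$ and take the color of $(i,s)$. Agent $j$ has this color at time $s-1$ or $s$, so~(\ref{eq:self}) gives $y\geq\gamma^d/2$ on $\{i,j\}\times W(s+d-1)$. In both cases Lemma~\ref{lem:spread} yields
\[
\rho(b_{q+2N-1})\leq\big(1-\tfrac12\alpha^{N-1}\gamma^{(N-1)d}\big)\rho(b_q).
\]
This settles the case where $\Delta$ is bounded. If $\Delta$ is unbounded, form blocks as in Section~\ref{sec:sum}. For large $d$, each has at most two epochs, so $K_d$ provides at least $|K_d|/(4N)-2$ disjoint groups of $2N-1$ consecutive blocks. As $\sum_d|K_d|\gamma^{(N-1)d}=\infty$ and $\sum_d\gamma^{(N-1)d}<\infty$, we get $\rho(t)\to0$.

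\emph{Necessity.} Suppose that the series converges, so that $\Delta_k\to\infty$, and take $K$ large. Agent $j$ rests forever with value $0$. The other $\nu=N-1\geq2$ agents start with value $1$ and stay in the upper camp. Each epoch $k\geq K$ begins with one phase, of length
\[
h_K=\Delta_K,\qquad h_k=\min\{h_{k-1}+1,\Delta_k\}\quad(k>K).
\]
It fits in the epoch because $\Delta_k\leq\ell_k$. Outside the phases, all agents rest.

The members of the camp take turns, in cyclic order, as the \emph{contact} of a phase. At the start of the phase, the value of the contact is recorded and its age is reset to $0$. Throughout the phase, the oldest of the other members reads this record, and each remaining one reads the current value of the next older member. The contact reads $j$ in the first round and keeps age $0$. In the later rounds, it too reads the current value of the next older member. All these updates use the weights $\gamma$ and $1-\gamma$, and all but the first update of the contact count as advances. The initial ages are those that earlier phases of length $h_K$ would have produced.

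In the first round of a phase, the graph is a path through all agents that ends at $j$. In the later rounds, it is a cycle on the camp, with $j$ isolated. So D* holds. The delays are less than $h_k\leq\Delta_k$. The ages are at most $Nh_k$, and an advancing agent that reads a current value is younger than its source by at least $h_k-N$. Thus Lemma~\ref{lem:camp} applies. The record of epoch $k$ is made at age at least $\nu(h_k-N)-1$. The lengths $h_k$ that differ from $\Delta_k$ are distinct, so
\begin{equation}\label{eq:rot}
U=O\Big(\sum_{k\geq K}\gamma^{\nu h_k}\Big)=O\Big(\sum_{k\geq K}\gamma^{\nu\Delta_k}+\sum_{h\geq\Delta_K}\gamma^{\nu h}\Big).
\end{equation}
For large $K$ this is at most $1/8$. Then all records are at least $7/8$, while $x_j=0$.
\end{proof}

\subsection{Bidirectional graphs}

\begin{proof}[Proof of Theorem~\ref{thm:bidir}]
Here $w_k=\gamma^{N\Delta_k/2}$ for large $k$, and bidirectional graphs are completely reducible. Sufficiency thus follows from Theorem~\ref{thm:main}.

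For necessity with $N\geq4$, take two fixed camps of $\nu=N/2$ agents, with initial values $1$ and $0$. Use the phases, rotating contacts, records and ages of Section~\ref{sec:hybrid} in each camp, with the following reading pattern. Throughout a phase, every member other than the contact reads the record just made by its contact. Each contact reads the current values of all other members of its camp. In the first round only, the two contacts also read each other, and they keep age $0$. Every agent gives weight $\gamma$ to itself and divides $1-\gamma$ equally among the at most $N/2$ other agents it reads, so A3 holds.

The graphs are bidirectional, and the first graph of each phase is connected. The delays and ages are as in Section~\ref{sec:hybrid}, so Lemma~\ref{lem:camp} and the estimate~(\ref{eq:rot}) hold with $\nu=N/2$. For large $K$, the records of the two camps stay at least $3/4$ apart.
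\end{proof}

\subsection{Examples}

\paragraph{Arbitrary epochs.}
We always have $w_k\geq\gamma^{N\Delta_k/2}/\Delta_k$. Hence the condition $\Delta_k\leq\frac2N\log_{1/\gamma}k+O(1)$ guarantees consensus in the decentralized model, whatever the lengths of the epochs. On the other hand, given any unbounded $\Delta$, we can choose the epochs so that $\Delta_k$ is strictly increasing, and then $\sum_kw_k<\infty$. Among the delay bounds satisfying~(\ref{eq:lip}), the bounded ones are therefore exactly those that work for all sequences of epochs at once.

\paragraph{The effect of parity.}
Let $\Delta(t)$ differ from $\beta\log_{1/\gamma}(t+1)$ by a bounded amount, where $\beta>0$. Let $\ell_k$ be of order $t_k^{\theta}$, where $0\leq\theta<1$. Then $\sum_kw_k$ behaves like
\[
\sum_{t\geq2}\min\Big\{t^{-\theta-m\beta},\ \frac{t^{-N\beta/2}}{\log t}\Big\},
\]
so consensus is guaranteed if and only if
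\[
\beta\leq\min\Big\{\frac2N,\ \frac{1-\theta}{\lfloor N/2\rfloor}\Big\}.
\]
For even $N$, any polynomial growth of the epochs lowers the threshold. For odd $N$, the threshold stays at $2/N$ for all $\theta\leq1/N$.

\paragraph{The role of the assumptions.}
The second inequality in~(\ref{eq:lip}) cannot simply be dropped. Let $\Delta$ jump above $t$ at infinitely many times $t$, and stay constant in between for so long that $\sum_kw_k=\infty$. On the ring with weights $\gamma$ and $1-\gamma$, let each agent $i$ read $x_{i-1}(0)$ at the times of the jumps. A common limit $x^*$ would satisfy $x^*=\gamma x^*+(1-\gamma)x_{i-1}(0)$ for all $i$, which forces the initial values to be equal.

We leave open the exact criteria for non-monotone delay bounds, for bidirectional graphs with $N$ odd, and for the models of Theorems~\ref{thm:hybrid} and~\ref{thm:bidir} when the epochs are shorter than the delays.

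\end{document}
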